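# Secure bets under adversarial noise and the optimal stability of compressed random sensing

Claude

*Autonomous unpublished manuscript*

## Summary

Let the sensing matrix be Gaussian of size $n\times p$ and the signal be $s$-sparse, where $s\to\infty$, $s/p\to0$ and $n\sim cs\log(p/s)$. The signal and the measurement error may both be chosen after seeing the matrix. We ask by what factor the error must be amplified in screening, where $n$ indices are to capture the signal, and in recovery. We determine both factors when computation is unlimited. For $c>2e$ we construct a polynomial-time screening rule and a decoder that takes $e^{O(s)}$ times polynomial time, each with an explicit factor. For $c\geqslant15.1$ the factor of the decoder is arbitrarily close to the best possible for any decoder. For every $c>2e$, improving either explicit factor at comparable cost would break a conjectured computational threshold for a fixed signal with Gaussian noise.

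*Some key words*: Adversarial noise; Compressed sensing; Computational threshold; Random matrix; Stable recovery; Sure independence screening.

## 1. Introduction

Suppose that $y=\Phi x+e$, where $\Phi$ has columns $\phi_1,\ldots,\phi_p\in\mathbb R^n$, the support $T$ of $x$ has at most $s$ elements, and the Euclidean norm $\|e\|$ is at most a known $\nu$. Candès et al. (2006) proved that, under a restricted isometry condition, the solution of

$$P_2:\quad\min\|z\|_1\quad\text{subject to}\quad\|y-\Phi z\|\leqslant\nu$$

is within a constant multiple of $\nu$ from $x$. This guarantee is universal: one matrix serves for every signal and every error.

Xue & Zou (2011) approached sparse recovery through screening. They call a set of $n$ indices containing $T$ a secure bet, and find one by ranking the marginal correlations $|\phi_j^{\mathrm T}y|$. Their theory shows how the noise-to-signal ratio affects the chance of success. As they point out, it concerns a fixed signal and depends on its smallest nonzero entry. This raises two questions. How much noise can a universal screening rule tolerate? Can screening lead to more accurate recovery than $P_2$, as their simulations suggest?

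Throughout, the entries of $\Phi$ are independent $N(0,n^{-1})$ variables, and

$$s\to\infty,\qquad\lambda=\log(p/s)\to\infty,\qquad 2s\lambda/n\to a\in(0,\infty).\tag{1}$$

**Definition 1.** *A screening rule maps $(\Phi,y,\nu)$ to a set $\mathcal M$ of at most $n$ indices, and a decoder maps $(\Phi,y,\nu)$ to a vector $\hat x$. They have constant $K$ if, with probability tending to one over $\Phi$,*

$$\|x_{\mathcal M^c}\|\leqslant K\nu,\qquad\text{respectively}\qquad\|\hat x-x\|\leqslant K\nu,$$

*simultaneously for all $s$-sparse $x$, all $\nu\geqslant0$ and all $y$ with $\|y-\Phi x\|\leqslant\nu$.*

Such a rule misses at most $K^2\nu^2/\min_{j\in T}x_j^2$ elements of $T$. In particular it returns a secure bet whenever all nonzero entries exceed $K\nu$ in magnitude.

Write $g(u)=u-1-\log u$, and let $t(b)$ be the root of $g(u)=b$ in $(0,1]$. The function $t$ is decreasing and convex, and $t(a)-a=1+\log t(a)$ is positive exactly when $a<1/e$, which corresponds to $c>2e$. Our results identify the following critical values of $K^{-2}$.

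| | Unlimited computation | Limited computation, $a<1/e$ |
|---|---|---|
| Screening | $t(a)$ | $t(a)-a$ |
| Recovery | $t(2a)$ | $\min\{t(2a),\,t(a)-a\}$ |

Limited computation means polynomial time for screening and $e^{O(s)}$ times polynomial time for recovery. Exhaustive search, by contrast, examines about $e^{s\lambda}$ supports. All the guarantees, and the impossibility of exceeding $t(a)$ and $t(2a)$, are unconditional. The impossibility of exceeding $t(a)-a$ rests on a hardness hypothesis stated in § 2·2.

Earlier sharp results concern other quantities. Donoho & Tanner (2009) obtained the constant $2e$ for universal noiseless $\ell_1$ recovery, and Xu & Hassibi (2011) studied its stability for approximately sparse signals. Cai & Zhang (2014) found sharp restricted isometry conditions under which $P_2$ has a finite constant. Donoho et al. (2011) studied the exact noise sensitivity of the lasso for signals independent of $\Phi$ and Gaussian noise. Chen et al. (2026) showed that universal variable selection with an $\ell_\infty$ guarantee needs at least order $s^2$ measurements. We know of no earlier method short of exhaustive search that approaches the optimal constant in Definition 1.

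## 2. Screening under adversarial noise

### 2·1. *The method*

Fix a small constant $\gamma>0$. For a subspace $V\subset\mathbb R^n$ with orthogonal projection $\Pi_V$, define

$$J(V)=\{j:\|\Pi_V\phi_j\|^2>(a+\gamma/2)/s\}.$$

If $V$ is the line through $y$, this is sure independence screening (Fan & Lv, 2008). We screen repeatedly against subspaces of bounded dimension, chosen to represent many possible residuals at once.

Both of our methods begin by solving $P_2$ and keeping the $s$ largest entries of the solution. Call the result $x^0$. By Lemma 2 in the Appendix, $\|x-x^0\|\leqslant C\nu$ when $a<1/e$, with $C$ depending only on $a$. This settles the case $\nu=0$. Otherwise rescale so that $\nu=1$.

Put $r=y-\Phi x^0$, let $\mathcal M$ be the support of $x^0$, and perform the following steps $\lceil\gamma^{-3}\rceil$ times. Here $\eta>0$ is a sufficiently small constant depending on $a$, $\gamma$ and the number of the round.

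*Step* 1: Let $f_0=\Phi_{\mathcal M}^{\mathrm T}r$. Let $f_1,\ldots,f_d$ be orthonormal eigenvectors of $\Phi_{\mathcal M}^{\mathrm T}\Phi_{\mathcal M}$ for all its eigenvalues outside $[1-\gamma,1+\gamma]$.

*Step* 2: Let $H$ consist of the indices in $\mathcal M$ at which one of $x^0,f_0,\ldots,f_d$ exceeds $\eta^{-1}s^{-1/2}$ in magnitude. Divide $\mathcal M\setminus H$ into classes according to the entries of these vectors, rounded to multiples of $\eta s^{-1/2}$. Move all classes of size less than $s^{1/2}$ into $H$.

*Step* 3: Let $W\subset\mathbb R^{\mathcal M}$ be spanned by the class indicators and the restrictions of $f_0,\ldots,f_d$ to $H$. With $V=\mathrm{span}(r,\Phi_{\mathcal M}W)$, replace $\mathcal M$ by $\mathcal M\cup J(V)$.

The use of a few outlying eigenvectors and a bounded partition is borrowed from graph approximation (Frieze & Kannan, 1999; Arora et al., 2015).

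### 2·2. *Theoretical results*

We begin with the benchmarks.

**Theorem 1.** *Assume* (1). *The infimum of the constants of all screening rules is $t(a)^{-1/2}$, and that of all decoders is $t(2a)^{-1/2}$.*

Costs below count real arithmetic operations, on the event in Definition 1.

**Theorem 2.** *Assume* (1) *with $a<1/e$, and let $K>\{t(a)-a\}^{-1/2}$. For sufficiently small $\gamma$, the rule of* § 2·1 *has constant $K$ and returns $O(s)$ indices. It uses one solution of $P_2$ and $O(np+ns^2)$ further operations.*

To explain the gap between these theorems, consider a fixed-signal problem. Let $X$ be an $n'\times p'$ standard Gaussian matrix and let $x$ have exactly $s$ nonzero entries, each $\pm s^{-1/2}$. Observe $X$ and

$$y=Xx+\sigma_e\epsilon,\qquad\epsilon\sim N(0,I),\tag{2}$$

with $\epsilon$ independent of $X$. Say that an algorithm screens weakly if, for each such $x$ and with probability tending to one, it returns at most $n'$ indices containing a fixed positive fraction of the support. Marginal ranking does so when $n'\geqslant c'(1+\sigma_e^2)s\log(p'/s)$ with $c'>2$.

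**Theorem 3.** *Assume* (1), *and suppose that a screening rule or decoder has constant $K$ with $K^2\{t(a)-a\}<1$. Then there are constants $\sigma_e>0$ and $c'<2$, and dimensions satisfying*

$$p\leqslant p'\leqslant p^{O(1)},\qquad n'\leqslant c'(1+\sigma_e^2)s\log(p'/s),$$

*for which a randomized algorithm screens weakly in* (2). *It uses $O(n'p')$ operations and one call to the given rule or decoder.*

Our hardness hypothesis is that no polynomial-time algorithm screens weakly with $c'<2$ when $s\to\infty$ and $p'/s\to\infty$. It is unproved. Gamarnik & Zadik (2022) and Bandeira et al. (2022) give evidence of a computational barrier in closely related models. Under the hypothesis, the constant in Theorem 2 is optimal among polynomial-time rules.

The reduction uses rejection sampling on the response, as in Bruna et al. (2021), to produce a matrix with a sparse negative spike. Ding et al. (2021) used such matrices to study the certification of restricted isometry.

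## 3. Screening and robust compressed sensing

A decoder must allow for uncertainty both inside and outside the screened set. Ours considers pairs $(w,\rho)$, where $w$ is a candidate for the screened part of $x$ and $\rho$ for the norm of the remainder. It discards pairs that are incompatible with the geometry of a Gaussian matrix, and returns a centre of those left.

Fix $m$ such that $\sum_{l<m}l/(l+1)\geqslant(1-\gamma)m$. Let $\mathcal L_0$ contain just the support of $x^0$. For $k=0,\ldots,\lceil\gamma^{-3}\rceil-1$, proceed as follows.

*Step* 1: Let $\mathcal C_k$ consist of the $s$-sparse vectors $w\in\gamma s^{-1/2}\mathbb Z^p$ that are supported in a member of $\mathcal L_k$ and satisfy $\|w-x^0\|\leqslant C+1$. Put

$$A(w)=\gamma+a(1-\|w\|_0/s).$$

*Step* 2: Associate with each tuple $(w_1,\ldots,w_m)\in\mathcal C_k^m$ the space $V=\mathrm{span}(y-\Phi w_1,\ldots,y-\Phi w_m)$. Let $\mathcal L_{k+1}$ consist of the sets

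$$\mathcal M\cup\mathrm{supp}(w_1)\cup\cdots\cup\mathrm{supp}(w_m)\cup J(V),\tag{3}$$

over all $\mathcal M\in\mathcal L_k$ and all tuples.

*Step* 3: Let $w\in\mathcal C_k$ and let $\rho\in[0,C+1]$ be a multiple of $\gamma$. Call $(w,\rho)$ admissible if, for every tuple containing $w$, some $\zeta\in\mathbb R^n$ satisfies

$$\|y-\Phi w-\rho\zeta\|\leqslant1+4C\gamma,\qquad\|\Pi_V\zeta\|^2\leqslant A(w),\qquad g(\|\zeta\|^2)\leqslant A(w),\tag{4}$$

$$\mathrm{tr}\,\Sigma_j-2-\log\det\Sigma_j\leqslant2(a+\gamma)-A(w_j)\qquad(w_j\ne w).\tag{5}$$

Here $\Sigma_j$ is the Gram matrix of $\Phi(w-w_j)/\|w-w_j\|$ and $\zeta$. Only $\Pi_V\zeta$ and $\|\zeta-\Pi_V\zeta\|$ matter. Search for these at most $m+1$ bounded numbers on a sufficiently fine grid of constant mesh.

*Step* 4: Choose any admissible $(w_1,\rho_1)$. For $l=1,\ldots,m-1$, let $\bar w_l$ be the mean of $w_1,\ldots,w_l$, and let $(w_{l+1},\rho_{l+1})$ maximize $\|w-\bar w_l\|^2+\rho^2$ over admissible pairs. Call the maximum $D_l$. Set $\hat x_k=\bar w_l$ for the $l$ minimizing $D_l$. If no pair is admissible, set $\hat x_k=x^0$.

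The decoder returns the average of the $\hat x_k$. Step 4 is a version of the farthest-point iteration of Bădoiu & Clarkson (2003).

**Theorem 4.** *Assume* (1) *with $a<1/e$, and put $\kappa(a)=\min\{t(2a),t(a)-a\}$. For any $K>\kappa(a)^{-1/2}$ and sufficiently small $\gamma$, this decoder has constant $K$. It uses one solution of $P_2$ and $e^{O(s)}np$ further operations. Moreover, $\kappa(a)=t(2a)$ if and only if $a\leqslant a_*$, where $a_*\approx0.1327$.*

Thus, when $n\geqslant15.1\,s\log(p/s)$, unlimited computation does not improve the limiting constant. When $a_*<a<1/e$ it does. By Theorem 3, our constant is then optimal for its running time, provided that the hardness hypothesis holds for that running time.

Table 1 evaluates the constants. Its last column is a lower bound for $P_2$. Lemma 4 supplies an $s$-sparse unit vector $x$ with $\|\Phi x\|^2\leqslant t(a)+o(1)$. If $y=\Phi x/2$ and $\nu=\|y\|$, then $P_2$ returns zero, so its constant is at least $2t(a)^{-1/2}$.

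Table 1. *Limiting constants $K$*

| $n/(s\lambda)$ | Screening, Theorem 1 | Screening, Theorem 2 | Recovery, Theorem 1 | Recovery, Theorem 4 | $P_2$, lower bound |
|---|---|---|---|---|---|
| 7 | 1.54 | 2.72 | 1.91 | 2.72 | 3.08 |
| 10 | 1.42 | 1.85 | 1.69 | 1.85 | 2.85 |
| 20 | 1.27 | 1.39 | 1.42 | 1.42 | 2.55 |
| 40 | 1.18 | 1.23 | 1.27 | 1.27 | 2.36 |

The bound on the cost of the decoder is polynomial only when $s=O(\log p)$. Whether its constant can be reached in polynomial time for all $s$ remains open. The constants hidden in both running times grow very rapidly as $\gamma\to0$, so we make no claim about practical speed.

## Appendix

We first give four lemmas. For a $d\times d$ matrix write $G(\Sigma)=\mathrm{tr}\,\Sigma-d-\log\det\Sigma$, which is the sum of $g$ over its eigenvalues. The case $d=1$ of Lemma 1 is a restricted isometry bound of the kind in Blanchard et al. (2011); see Dong et al. (2026) for fixed sparsity.

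**Lemma 1.** *On events of probability tending to one, the following hold uniformly, for fixed $L$, $d$ and $\gamma$.*

(i) *If $U$ has $d$ orthonormal columns supported in a set $S$ with $|S|\leqslant Ls$, then*
$$G(U^{\mathrm T}\Phi^{\mathrm T}\Phi U)\leqslant a|S|/s+o(1).$$

(ii) *If $|S|\leqslant Ls$, then $\Phi_S^{\mathrm T}\Phi_S$ has bounded norm and boundedly many eigenvalues outside $[1-\gamma,1+\gamma]$.*

(iii) *If $\dim V\leqslant d$, then $|J(V)|=O(s)$.*

*Proof.* For fixed $U$, the matrix in (i) is the sample second-moment matrix of $n$ standard Gaussian vectors. Cramér's theorem, with rate function $G/2$, gives $\mathrm{pr}(G\geqslant b)\leqslant\exp\{-nb/2+o(n)\}$, uniformly for bounded $b$.

There are at most $e^{k\lambda+s}$ sets of size $k$. On each, the matrices $U$ have a net of any fixed mesh with $e^{O(s)}=e^{o(n)}$ elements. A union bound proves (i) on these nets. The case $d=1$ then bounds $\|\Phi_S\|$ by the usual net argument. Since $G$ is continuous with compact sublevel sets in the positive definite cone, letting the mesh decrease slowly gives (i).

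Applying (i) to eigenvectors gives (ii), because each outlying eigenvalue contributes at least $g(1+\gamma)$.

For (iii), suppose that $J(V)$ contains a set $S$ of size $\lceil Ls\rceil$. The $d$ largest eigenvalues of $\Phi_S^{\mathrm T}\Phi_S$ then sum to at least $(a+\gamma/2)L$. For large $L$, convexity and (i) give $d\,g\{(a+\gamma/2)L/d\}\leqslant aL+o(1)$. This is false once $L$ is large enough. □

From now on we work on these events when analysing our algorithms. The next lemma is a stable form of the sufficient condition of Donoho & Tanner (2009).

**Lemma 2.** *If $a<1/e$, there is $C=C(a)$ such that, with probability tending to one, $\|x-x^0\|\leqslant C\nu$ for all $(x,y,\nu)$ in Definition* 1, *and $\|\Phi v\|\leqslant C\|v\|$ for all $2s$-sparse $v$.*

*Proof.* The second claim follows from Lemma 1. For the first we use two facts about a closed convex cone $\mathcal K$ that is not a subspace (Amelunxen et al., 2014; McCoy & Tropp, 2014). Let $N$ be distributed according to its intrinsic volumes.

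- The squared distance $\Delta$ from a standard Gaussian vector to the polar cone is distributed as $\chi^2_N$.
- The kernel of a Gaussian matrix with $n$ rows meets $\mathcal K\setminus\{0\}$ with probability at most $2\,\mathrm{pr}(N>n)$.

By Markov's inequality, the last probability is at most $2e^{-n/2}E(e^{\xi\Delta})$, where $\xi=(1-e^{-1})/2$.

Fix a small $\eta>0$ and put $\epsilon=\eta a^{1/2}/5$. Suppose that for a set $S$ of size $s$ and a sign vector $\omega$, some $h$ satisfies

$$\omega^{\mathrm T}h_S=s^{1/2},\qquad\|h_{S^c}\|_1\leqslant s^{1/2},\qquad\|\Phi h\|\leqslant\epsilon.\tag{A1}$$

Let $X$ be an independent $n\times16n$ standard Gaussian matrix. With probability tending to one its singular values exceed $n^{1/2}$. In that case the kernel of $(n^{1/2}\Phi,X)$ contains some $(h,w)$ with $\|w\|\leqslant\epsilon$. This vector lies in

$$\mathcal K=\{(h,w):\|h_{S^c}\|_1+\eta s^{1/2}\|w\|/\epsilon\leqslant(1+\eta)\omega^{\mathrm T}h_S\}.$$

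With $b=(2\lambda)^{1/2}$ and $(Z,Z')$ standard Gaussian, for large $p$,

$$\Delta\leqslant\|Z_S+b(1+\eta)\omega\|^2+\sum_{j\notin S}(|Z_j|-b)_+^2+(\|Z'\|-4n^{1/2})_+^2.$$

The three terms are independent. Their moment generating functions at $\xi$ are at most, respectively,

$$\exp\{s/2+(e-1)(1+\eta)^2s\lambda\},\qquad(1+e^{1/2-\lambda})^p,\qquad e,$$

the last by Gaussian concentration. Summing over $S$ and $\omega$ gives the bound

$$\exp[s\lambda\{1+(e-1)(1+\eta)^2-1/a+o(1)\}],$$

which tends to zero for small $\eta$. Hence, with probability tending to one, (A1) has no solution.

The error $h$ of $P_2$ satisfies $\|h_{S^c}\|_1\leqslant\|h_S\|_1$ for $S\supset T$, and $\|\Phi h\|\leqslant2\nu$. Therefore $\|h\|_1\leqslant4s^{1/2}\nu/\epsilon$. Divide $h$ into blocks of size $s$ in decreasing order of magnitude. The norms of the blocks after the first sum to at most $s^{-1/2}\|h\|_1$, and Lemma 1(i) then bounds the first block by $O(\nu)$. Keeping the $s$ largest entries of the solution at most doubles its error. □

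The following inequality is the source of the constant in Theorem 4.

**Lemma 3.** *Let $0<a<1/e$, $\kappa=\kappa(a)$, $\alpha>\kappa$ and $k=\kappa/(\alpha-\kappa)$. For $\{i,j\}=\{1,2\}$, suppose that $0<A_i\leqslant a$, $B_i\geqslant0$, $\sigma_i>0$ and*

$$\tau_i=\sigma_i+B_i\geqslant t(A_i),\qquad g(\alpha)+g(\sigma_i)+B_i\leqslant2a-A_j.\tag{A2}$$

*Then $U_i=\sigma_i-\kappa-kB_i$ is nonnegative, and $U_1U_2\geqslant\max(1,k)^2A_1A_2$.*

*Proof.* Write $t=t(a)$, so that $\tau_i\geqslant t$. For $z>0$,

$$g(\alpha)+g(\sigma)+(\alpha-z)(\sigma-z)/z=g(z)+g(\alpha\sigma/z)\geqslant g(z).\tag{A3}$$

Taking $z=\kappa$, and using $g(\kappa)\geqslant2a$ and (A2), gives

$$U_i\geqslant kA_j.\tag{A4}$$

This settles $k\geqslant1$. It remains to prove $U_1U_2\geqslant A_1A_2$ when $k<1$. Replacing $\alpha>1$ by $1$ preserves (A2) and does not increase $U_i$. We may therefore assume $\kappa/(1-\kappa)\leqslant k<1$. By (A2),

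$$\begin{aligned}U_i-A_j&\geqslant g(\alpha)+g(\sigma_i)+\sigma_i+(1-k)B_i-\kappa-2a\\&=g(\alpha)+g\{(1+k)\sigma_i\}+\log(1+k)+(1-k)\tau_i-\kappa-2a.\end{aligned}\tag{A5}$$

Now $g(\alpha)-g(\kappa)=\kappa/k-\log(1+1/k)$ and $-\log k\leqslant(1-k)k^{-1/2}$. Hence

$$U_i-A_j\geqslant(1-k)(\tau_i+\kappa/k-k^{-1/2})\geqslant(1-k)\{\tau_i-1/(4\kappa)\}.\tag{A6}$$

*Case* 1: $4\kappa t\geqslant1$. Then (A6) gives $U_i\geqslant A_j$.

*Case* 2: $t+\kappa\leqslant1$. We again show that $U_i\geqslant A_j$. If $\sigma_i\geqslant t$, then (A3) with $z=t$ gives

$$B_i\leqslant a-A_j+(\alpha-t)(\sigma_i-t)/t.$$

Since $k<1$ and $k(\alpha-t)\leqslant t$, we obtain $U_i\geqslant t-\kappa-a+A_j\geqslant A_j$.

If $\sigma_i<t$, then (A5) and $\kappa+2a\leqslant t+g(t)$ give

$$U_i-A_j\geqslant g(\alpha)+g\{(1+k)\sigma_i\}-g\{(1+k)t\}.$$

This is nonnegative if $(1+k)t\leqslant1$. Otherwise $(1-t)/t<k<1$. The quantity $\alpha+(1+k)t=\kappa(1+1/k)+(1+k)t$ is convex in $k$ and at most $2$ at both ends of this interval. Thus $1-\alpha\geqslant(1+k)t-1>0$. As $g(1-u)\geqslant g(1+u)$ for $0\leqslant u<1$, we get $g(\alpha)\geqslant g\{(1+k)t\}$.

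*Case* 3: $t+\kappa>1>4\kappa t$. Both $t$ and $\kappa$ decrease with $a$. At $t=0.567$ we have $0.432<\kappa<0.433$, and at $t=0.572$ we have $\kappa>0.439$. In this case, therefore,

$$0.567<t<0.572,\quad0.130<a<0.135,\quad1/(4\kappa)<0.579<t+0.012,\quad k>0.76.$$

By convexity and $t'(a)=-t/(1-t)$, we have $\tau_i\geqslant t+1.3(a-A_i)$. Since $g(\sigma_i)+B_i=\tau_i-1-\log\sigma_i$, (A2) implies

$$\log(\sigma_i/t)\geqslant1.3(a-A_i)-(a-A_j).$$

With $b=2t-1\in(0,0.144)$, the first line of (A5) gives

$$U_i-A_j\geqslant2(\sigma_i-t)-\log(\sigma_i/t)\geqslant b\log(\sigma_i/t).$$

Assume without loss of generality that $u=A_1-A_2\geqslant0$. Then $U_1\geqslant A_2-bu$ and $U_2\geqslant A_1+1.3bu$. If $u\leqslant A_2/4$, it follows that

$$U_1U_2-A_1A_2\geqslant bu\{0.3A_2-(1+1.3b)u\}\geqslant0.$$

Otherwise $A_2<0.8a$, so $a-A_2>0.026$. Put $D=\tau_2-1/(4\kappa)$ and $\ell=\min(1,0.012/A_2)$. Then $D\geqslant\max(0.0218,\,0.157-1.3A_2)$, and (A4) and (A6) give

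$$U_1\geqslant A_2\{1-(1-k)\ell\},\qquad U_2\geqslant A_1\{1+(1-k)D/0.135\}.$$

Since $1-(1-k)\ell\geqslant k>0.76$, it suffices to show $D\geqslant0.178\ell$. If $A_2\leqslant0.02$, then $\tau_2\geqslant t(0.02)>0.8$ and $D>0.22$. If $A_2\geqslant0.02$, then $A_2D\geqslant0.0022>0.178\times0.012$. To check the last bound, use concavity of $A_2(0.157-1.3A_2)$ on $[0.02,0.104]$, and $D\geqslant0.0218$ beyond that interval. □

The last lemma uses a truncated second moment, as in Perry et al. (2018).

**Lemma 4.** *Let $k\to\infty$, $\Lambda=\log(p/k)\to\infty$, $2k\Lambda/n\to b\in(0,\infty)$ and $\theta\to\theta_0\in(t(b),1)$. Draw $v$ uniformly from the vectors with $k$ nonzero entries $\pm k^{-1/2}$. Given $v$, let $X$ have $n$ independent $N\{0,I-(1-\theta)vv^{\mathrm T}\}$ rows. Then the total variation distance between $X$ and a standard Gaussian matrix tends to zero.*

*Consequently, for any $\theta_1>t(b)$, with probability tending to one some such $v$ satisfies $\|\Phi v\|^2\leqslant\theta_1$.*

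*Proof.* Put $\beta=1/\theta-1$. Given $v$, the likelihood ratio is $L_v=\theta^{-n/2}\exp(-\beta\|Xv\|^2/2)$. Let $\tilde L_v=L_vI\{\|Xv\|^2\geqslant(\theta-\eta)n\}$. Under the standard Gaussian law, $E\tilde L_v\to1$. It therefore suffices to show that $E(\tilde L_v\tilde L_{v'})$, averaged over independent $v$ and $v'$, is at most $1+o(1)$.

Let $q=|v^{\mathrm T}v'|$ and $\omega=(1-q)/(1+q)$. Gaussian integration gives

$$E(L_vL_{v'})=\{1-(1-\theta)^2q^2\}^{-n/2}\leqslant\exp(C_0k\Lambda q^2)\tag{A7}$$

for a constant $C_0$. Alternatively, use the truncation to reduce $\beta$ to $\beta/(1+q)$ before integrating. This gives

$$\begin{aligned}\frac2n\log E(\tilde L_v\tilde L_{v'})&\leqslant\log\frac{1+\beta}{1+\beta\omega}-\frac{2q(1-\theta)}{1+q}+2\beta\eta\\&\leqslant qg(\theta)+2\beta\eta.\end{aligned}\tag{A8}$$

The last step says that $\log(1+\beta\omega)-(1-q)\log(1+\beta)+q\omega\beta/(1+\beta)\geqslant0$. This function vanishes at $\beta=0$. Its derivative is

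$$\omega\theta\big[\{1-(1-\theta)(1-\omega)\}^{-1}-1-q(1-\theta)\big],$$

which is nonnegative because $1-\omega\geqslant q$.

Let $\ell\geqslant kq$ be the size of the intersection of the supports. For $j\geqslant k/\Lambda^2$,

$$\mathrm{pr}(\ell=j)\leqslant(ek/j)^j(k/p)^j\leqslant\exp[-j\Lambda\{1-o(1)\}].$$

Fix $\epsilon<1/(2C_0)$. The range $k/\Lambda^2\leqslant\ell\leqslant\epsilon k$ contributes $o(1)$ by (A7). The range $\ell>\epsilon k$ contributes $o(1)$ by (A8), for small $\eta$, because $g(\theta_0)<b$. Given $\ell<k/\Lambda^2$, the variable $kv^{\mathrm T}v'$ is a sum of $\ell$ independent signs. The conditional mean of (A7) is then at most $(1-2C_0\Lambda\ell/k)^{-1/2}=1+o(1)$.

The final assertion holds because $\|Xv\|^2/n\to\theta_0$ under the spiked law. □

*Proof of Theorem* 1. Consider decoders first. By Lemma 1, the map $\Phi x\mapsto x$ on $s$-sparse vectors has Lipschitz constant at most $t(2a)^{-1/2}+o(1)$. Kirszbraun's theorem extends it to $\mathbb R^n$ with the same constant, a device also used by Cohen et al. (2022).

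Conversely, take $\theta_1>t(2a)$. Lemma 4 gives $s$-sparse $x$ and $x'$ with $\|x-x'\|=1$ and $\|\Phi(x-x')\|^2\leqslant\theta_1$. Both are consistent with $y=\Phi(x+x')/2$ and $\nu=\theta_1^{1/2}/2$, so $K\geqslant\theta_1^{-1/2}$.

For screening, let $K>t(a)^{-1/2}$. The case $\nu=0$ follows from injectivity on sparse vectors, so let $\nu>0$. Start with the support of any $s$-sparse $x_0$ consistent with $(y,\nu)$. While some consistent $x_l$ has norm exceeding $K\nu$ outside the current set, add its support.

Suppose that this happens $L$ times. The vectors $x_l-x_0$ span a parallelepiped of volume at least $(K\nu)^L$. Their images are $e_0-e_l$, where $e_l=y-\Phi x_l$. Expanding the exterior product shows that the images span volume at most $(L+1)\nu^L$. On the span of the $x_l-x_0$, the matrix $\Sigma$ in Lemma 1(i) therefore has $\det\Sigma\leqslant(L+1)^2K^{-2L}$. Since $G(\Sigma)\geqslant Lg\{(\det\Sigma)^{1/L}\}$,

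$$(L+1)^{2/L}K^{-2}\geqslant t\{a(1+1/L)\}-o(1).$$

This fails for a large fixed $L$, so the process stops with $O(s)$ indices.

Conversely, let $\theta_1>t(a)$ and divide the columns into $\lceil\lambda^2\rceil$ nearly equal blocks. By Lemma 4 and Markov's inequality, with probability tending to one at least half of the blocks support a vector with $s$ nonzero entries $\pm s^{-1/2}$ and $\|\Phi x\|^2\leqslant\theta_1$. All these vectors are consistent with $y=0$ and $\nu^2=\theta_1$. Any $n=O(s\lambda)$ indices cover only $o(s)$ entries of one of them. Hence $K^2\theta_1\geqslant1$. □

*Proof of Theorem* 2. By Lemma 1 and induction, in every round $|\mathcal M|=O(s)$, while $d$, the number of classes and $\dim V$ are bounded. This gives the stated size and cost. Below, the constants in $O(\gamma)$ depend only on $a$, and $o(1)$ terms are absorbed into $O(\gamma)$.

Each $f_l$ is within $\eta(|\mathcal M|/s)^{1/2}$ of $W$, and $\|x^0_{T^c}\|\leqslant C$. We may therefore choose $\eta$ in each round so that $\eta(|\mathcal M|/s)^{1/2}\leqslant\gamma$, $|H\setminus T|\leqslant\gamma s$, and

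$$\|(\Phi_{\mathcal M}^{\mathrm T}\Phi_{\mathcal M}-I)u\|\leqslant2\gamma\|u\|,\qquad|r^{\mathrm T}\Phi u|\leqslant\gamma\|u\|\qquad(u\in\mathbb R^{\mathcal M},\ u\perp W).\tag{A9}$$

The squared norm of $x$ outside the initial set is at most $C^2$. For small $\gamma$, some round therefore replaces $\mathcal M$ by $\mathcal M'$ with $\|x_{\mathcal M'\setminus\mathcal M}\|\leqslant\gamma$. Fix that round and let $z$ be the restriction of $x$ to the complement of $\mathcal M'$. It suffices to bound $\|z\|$, and we may assume $z\ne0$.

Put $\epsilon=a|T\cap\mathcal M|/s$. As $z$ avoids $J(V)$,

$$\|\Pi_V\Phi z\|^2\leqslant(a+\gamma/2)\|z\|_1^2/s\leqslant(a-\epsilon+\gamma)\|z\|^2.$$

Decompose $(x-x^0)_{\mathcal M}=h_1+h_2$ with $h_1\in W$ and $h_2\perp W$. Then $q=r-\Phi h_1$ lies in $V$, and $q^{\mathrm T}\Phi h_2=O(\gamma)$ by (A9). Also $\|q-\Phi h_2-\Phi z\|\leqslant1+C\gamma$. Expanding the square, and using $\|q\|^2-2q^{\mathrm T}\Phi z\geqslant-\|\Pi_V\Phi z\|^2$, we find

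$$\|\Phi h_2+\Phi z\|^2-(a-\epsilon)\|z\|^2\leqslant1+O(\gamma).\tag{A10}$$

The support of $h_2$ is too large for a useful application of Lemma 1, so we sparsify it by random sampling, in the manner of Maurey. Let $\bar x_Q$ be the mean of $x$ on a class $Q$. Define $u=h_2$ on $H$ and $u_j=x_j-\bar x_Q$ on $Q$. Then $u\perp W$, and $\|u-h_2\|\leqslant\gamma$ because $x^0$ is nearly constant on each class. So (A10) also holds with $u$ in place of $h_2$.

Write $t=t(a)$ and $\mu=\max\{1,(1-t)/t\}$. In each class with $n_Q=|T\cap Q|>0$, independently choose a uniform subset $Q'$ of size $\min(|Q|,\lceil\mu n_Q\rceil)$, and put

$$\xi_Q=\bar x_Q\{(|Q|/|Q'|)1_{Q'}-1_Q\}.$$

Set $\xi=0$ elsewhere. Then $\xi\perp W$. Using $\mu\geqslant1$ and the Cauchy–Schwarz inequality,

$$\|\xi_Q\|^2=\bar x_Q^2|Q|(|Q|/|Q'|-1)\leqslant\mu^{-1}\bar x_Q^2|Q|(|Q|/n_Q-1)\leqslant\mu^{-1}\|u_Q\|^2.$$

For fixed $v$, exchangeability gives

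$$E(\xi^{\mathrm T}v)^2\leqslant\sum_Q\|\xi_Q\|^2\|v_Q\|^2/(|Q|-1)=o(1)\|v\|^2.$$

Hence some realization has $\xi^{\mathrm T}u=o(1)$ and $(\Phi\xi)^{\mathrm T}\Phi z=o(1)$. For $\delta=u-\xi$, (A9) yields

$$\|\Phi\delta\|^2\leqslant(1+1/\mu)\|\Phi u\|^2+O(\gamma),\qquad(\Phi\delta)^{\mathrm T}\Phi z=(\Phi u)^{\mathrm T}\Phi z+o(1).\tag{A11}$$

The vectors $\delta$ and $z$ have disjoint supports. These lie in the union of $T$, $H$ and the sets $Q'$, which has size at most $s\{1+\mu\epsilon/a+O(\gamma)\}$.

Let $\tau=\|\Phi z\|^2/\|z\|^2$, and let $\sigma\|z\|^2$ be the squared distance from $\Phi z$ to $\mathrm{span}(\Phi\delta)$. Lemma 1(i), applied to the span of $\delta$ and $z$, gives $\tau-1-\log\sigma\leqslant a+\mu\epsilon+O(\gamma)$. With $b=\tau-t-\mu\epsilon$, this implies $\sigma\geqslant t(1+b)-O(\gamma)$.

By (A11) and completion of the square,

$$\|\Phi u+\Phi z\|^2\geqslant\{\tau-(1+1/\mu)(\tau-\sigma)\}\|z\|^2-O(\gamma).$$

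Substituting into (A10), and recalling that $\|z\|\leqslant C$, we obtain

$$\big[t-a+b\{(\mu+1)t-1\}/\mu\big]\|z\|^2\leqslant1+O(\gamma).$$

If $t\leqslant1/2$, the coefficient of $b$ is zero. If $t>1/2$, it is positive and $\mu=1$. Lemma 1(i) and convexity then give $\tau\geqslant t(a-\epsilon)-o(1)\geqslant t+\epsilon-o(1)$, so $b\geqslant-o(1)$. In either case $(t-a)\|z\|^2\leqslant1+O(\gamma)$. □

*Proof of Theorem* 3. Given a decoder, let $\mathcal M$ index the $n$ largest entries of $|\hat x|$. Then

$$\|\hat x_{T\setminus\mathcal M}\|^2\leqslant\frac{s}{n-s}\|\hat x_{\mathcal M\setminus T}\|^2=o(1)\nu^2,$$

so this screening rule has constant $K+o(1)$. It therefore suffices to treat screening rules.

Write $t=t(a)$ and choose constants with

$$\max(0,t-a)<\kappa_0<\min(t,K^{-2}),\qquad t<\theta_0<\min(1,\kappa_0+a).$$

Put $\sigma_e^2=\kappa_0/(1-\kappa_0)$ and $\tau=(\theta_0-\kappa_0)/(1-\kappa_0)\in(0,1)$. For a small $\eta>0$ define

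$$n'=\lceil(1+\eta)\tau^{-1/2}n\rceil,\qquad b=\frac{(1+\eta)(1-\kappa_0)(1-\tau^{3/2})}{a\tau^{1/2}},\qquad p'=\lceil pe^{(1-\eta)b\lambda}\rceil.$$

Then

$$\frac{2s\log(p'/s)}{n'}\to\frac{a\tau^{1/2}}{1+\eta}+(1-\eta)(1-\kappa_0)(1-\tau^{3/2}).$$

At $\eta=0$ this equals $1-\kappa_0+\tau^{1/2}(a-\theta_0+\kappa_0)$, which exceeds $1-\kappa_0=(1+\sigma_e^2)^{-1}$. Thus $c'<2$ for small $\eta$.

In (2), the variables $Y_i=(1-\kappa_0)^{1/2}y_i$ are standard normal. Given $Y_i$, row $i$ of $X$ is distributed as

$$N\{(1-\kappa_0)^{1/2}Y_ix,\ I-(1-\kappa_0)xx^{\mathrm T}\}.\tag{A12}$$

Accept each row independently with probability $\exp\{-(\tau^{-1}-1)Y_i^2/2\}$. The acceptance rate is $\tau^{1/2}$, so at least $n$ rows are accepted with probability tending to one. An accepted row has $Y_i\sim N(0,\tau)$, and hence has law $N\{0,I-(1-\theta_0)xx^{\mathrm T}\}$.

The set $R$ of rejected rows satisfies $\|Y_R\|^2/n'\to1-\tau^{3/2}$. Compute $\omega_j=\sum_{i\in R}X_{ij}Y_i/\|Y_R\|$ and let $S$ index the $p$ largest $|\omega_j|$. Given the responses and $R$, the score $\omega_j$ is standard normal for $j\notin T$. For $j\in T$ it has variance at most one and squared mean $2b\lambda\{1+o_p(1)\}$.

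Therefore all but $o_p(s)$ indices in $T$ have $\omega_j^2>2(1-\eta/2)b\lambda$. The expected number of other such indices is at most $2p'e^{-(1-\eta/2)b\lambda}=o(p)$. It follows that $k=|T\cap S|=s-o_p(s)$.

Take the first $n$ accepted rows and the columns in $S$, apply a uniform signed permutation to the columns, and multiply by $n^{-1/2}$. Call the result $\Psi$, and let $\tilde x$ be the corresponding transform of $x_S$. Conditionally on $R$ and the rejected data, Lemma 4 applies with $\theta=1-(1-\theta_0)k/s$. So, with probability tending to one, $\Psi$ is a matrix for which the guarantee of the given rule holds.

Let $\tilde y$ have entries $(1-\kappa_0)^{1/2}n^{-1/2}Y_i$ over the same rows. By (A12) and $\|x_{S^c}\|=o_p(1)$, we have $\|\tilde y-\Psi\tilde x\|^2\to\kappa_0$ in probability. Run the rule on $(\Psi,\tilde y,\nu)$ with $\kappa_0<\nu^2<K^{-2}$. Its output, mapped back to the original indices, contains at least $\{1-K^2\nu^2-o_p(1)\}s$ elements of $T$. □

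*Proof of Theorem* 4. By Lemma 1(iii), every set in every $\mathcal L_k$ has size $O(s)$. Each such set supports $e^{O(s)}$ candidates, by counting supports and lattice points in a ball. Since $m$ and the number of levels are constant, there are $e^{O(s)}$ sets, candidates and tuples in all. This gives the running time.

*At most levels the signal produces an admissible pair.* The numbers $F_k=\min_{\mathcal M\in\mathcal L_k}\|x_{\mathcal M^c}\|^2$ are nonincreasing and at most $C^2$. Call $k$ good if $F_k-F_{k+1}\leqslant\gamma^2$. All but a fraction $C^2\gamma$ of the levels are good.

At a good level take a minimizing $\mathcal M$. Round $x_{\mathcal M}$ to the nearest lattice vector $w\in\mathcal C_k$, and $\|x_{\mathcal M^c}\|$ to the nearest multiple $\rho$ of $\gamma$. For any tuple, let $z$ be the restriction of $x$ to the complement of (3). Then $\|z-x_{\mathcal M^c}\|\leqslant\gamma$. Moreover, $z$ has at most $s-\|w\|_0$ nonzero entries, and it avoids $J(V)$ and all the supports in the tuple.

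Suppose that the tuple contains $w$. Put $\zeta=\Phi z/\|z\|$ if $z\neq0$, and otherwise let $\zeta$ be a unit vector orthogonal to $V$. Then $\|y-\Phi w-\rho\zeta\|\leqslant1+3C\gamma$, and the definition of $J(V)$ gives $\|\Pi_V\zeta\|^2\leqslant A(w)-\gamma/2$.

The vectors $w-w_j$ and $z$ are orthogonal and supported in $T\cup\mathrm{supp}(w_j)$. Lemma 1(i) therefore gives the last inequality of (4), and (5), with margin $\gamma-o(1)$. These margins survive rounding to a fine enough constant grid, by compactness of the sublevel sets of $G$. Thus $(w,\rho)$ is admissible.

*Any $m$ admissible pairs have small spread.* Let $\kappa=\kappa(a+\gamma)$. Take admissible pairs $(w_i,\rho_i)$, with repetitions allowed, and witnesses $\zeta_i$ for the tuple $(w_1,\ldots,w_m)$. Put

$$u_i=y-\Phi w_i-\rho_i\Pi_V\zeta_i\in V,\qquad v_i=\rho_i\|\zeta_i-\Pi_V\zeta_i\|.$$

By (4), $\|u_i\|^2+v_i^2\leqslant(1+4C\gamma)^2$. We claim that

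$$\|u_i-u_j\|^2+v_i^2+v_j^2\geqslant\kappa(\|w_i-w_j\|^2+\rho_i^2+\rho_j^2).\tag{A13}$$

Write $A_i=A(w_i)\leqslant a+\gamma$. If $w_i=w_j$, the claim follows from $v_i^2\geqslant\{t(A_i)-A_i\}\rho_i^2\geqslant\kappa\rho_i^2$.

Otherwise relabel the indices as $1,2$, and put

$$d=\|w_1-w_2\|,\qquad\alpha=\|\Phi(w_1-w_2)\|^2/d^2.$$

Let $B_i$ be the squared component of $\zeta_i$ along $\Phi(w_1-w_2)\in V$, and let $\sigma_i=\|\zeta_i\|^2-B_i$. The left side of (5) equals $g(\alpha)+g(\sigma_i)+B_i$. In particular $g(\alpha)<2(a+\gamma)$, so $\alpha>\kappa$. The hypotheses of Lemma 3 therefore hold with $a+\gamma$ in place of $a$.

The left side of (A13) is at least

$$(\alpha^{1/2}d-b)^2+\sigma_1\rho_1^2+\sigma_2\rho_2^2-2\rho_1\rho_2\{(A_1-B_1)(A_2-B_2)\}^{1/2}$$

for some $b$ with $|b|\leqslant\rho_1B_1^{1/2}+\rho_2B_2^{1/2}$. In the notation of Lemma 3, $(\alpha^{1/2}d-b)^2-\kappa d^2\geqslant-kb^2$. By the Cauchy–Schwarz inequality, the difference between the two sides of (A13) is thus at least

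$$U_1\rho_1^2+U_2\rho_2^2-2\max(1,k)(A_1A_2)^{1/2}\rho_1\rho_2,$$

which is nonnegative by Lemma 3. Summing (A13) over all $i$ and $j$ gives

$$\sum_{i=1}^m(\|w_i-\bar w_m\|^2+\rho_i^2)\leqslant m(1+4C\gamma)^2/\kappa.\tag{A14}$$

*The output is close to the signal.* Apply (A14) to the pairs chosen in Step 4, together with the identity

$$\sum_{i=1}^m\|w_i-\bar w_m\|^2=\sum_{l=1}^{m-1}\frac l{l+1}\|w_{l+1}-\bar w_l\|^2.$$

This shows that $\min_lD_l\leqslant(1+4C\gamma)^2/\{(1-\gamma)\kappa\}$. At a good level, the pair $(w,\rho)$ constructed above is admissible, and the vector $z$ for the chosen tuple is orthogonal to $w-\hat x_k$. Hence

$$\|x-\hat x_k\|\leqslant(\|w-\hat x_k\|^2+\rho^2)^{1/2}+3\gamma\leqslant(\min_lD_l)^{1/2}+3\gamma.$$

At every level $\|x-\hat x_k\|\leqslant2C+1$. Averaging over levels gives $\|x-\hat x\|\leqslant\kappa(a+\gamma)^{-1/2}+O(\gamma)$, which is less than $K$ for small $\gamma$.

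*The location of $a_*$.* Put $u=\log t(a)\in(-1,0)$. Then $t(2a)\leqslant t(a)-a$ exactly when

$$F(u)=g(1+u)-2a=3u-\log(1+u)-2e^u+2\leqslant0.$$

The derivative $F'$ is concave, is negative near $-1$, and vanishes at $0$ with negative slope. So $F$ decreases from $+\infty$ and then increases to $F(0)=0$. It has a single zero in $(-1,0)$. Evaluation places this at $e^u\approx0.5693$, which gives $a_*\approx0.1327$ and $2/a_*<15.1$. □
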